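# Geoffrion's Search with Ball Constraints: A Sharp Threshold at Condition Number Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** For strictly concave programs with independent linear constraints, Geoffrion's active-set search corrects an initial guess with $d$ errors in exactly $d$ generations of trials. We ask how far this extends to nonlinear constraints. Each equality-constrained trial problem is solved globally, and is assumed to have a unique maximizer with independent constraint gradients. The count $d$ remains exact for any number of balls and half-spaces if the objective has condition number at most 2. Under any larger bound on the condition number, two balls suffice to destroy it. With $m$ constraints in all, a single error can then cost more than $2^{m/4-1}$ generations for a quadratic objective and $2^{m-2}$ for a smooth one. Deciding whether the search succeeds from a given start is PSPACE-hard, even for quadratic objectives. With only one nonlinear concave constraint, $2d+1$ generations always suffice.

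## 1. INTRODUCTION

Consider the problem

$$\text{(P)}\qquad \text{Maximize } f(x)\ \text{ subject to }\ g_i(x)\ge 0,\quad i\in M,$$

where $|M|=m$, the function $f$ is strictly concave, each $g_i$ is concave, and all are continuously differentiable on $\mathbb R^n$.

For linear $g_i$, Geoffrion [6] solves (P) by a search over subsets $S\subseteq M$. A trial of $S$ computes the maximizer $x^S$ of $f$ subject to $g_i(x)=0$, $i\in S$, together with multipliers $u^S$ satisfying

$$\nabla f(x^S)+\sum_{i\in S}u_i^S\nabla g_i(x^S)=0,\qquad u_i^S=0\quad(i\notin S).$$

The index $i$ gives an *alarm* if $g_i(x^S)<0$ or $u_i^S<0$. One *heeds* the alarm by adding $i$ to $S$ in the first case and deleting it in the second. A set without alarms is *valid*, and it solves (P).

Geoffrion's central result is that every invalid set has a *real* alarm, one that leads closer to a valid set. Consequently, if the initial set $S^0$ is $d(S^0)$ additions and deletions away from a valid set, breadth-first search along alarms succeeds in $d(S^0)$ generations.

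All of these notions make sense for nonlinear constraints. We call (P) *regular* if, for every $S\subseteq M$, the global maximizer $x^S$ exists and is unique, and the vectors $\nabla g_i(x^S)$, $i\in S$, are linearly independent. Let $G(S^0)$ be the number of generations the search needs, with $G(S^0)=\infty$ if it never reaches a valid set. We prove the following for regular problems.

1. If all constraints are balls or half-spaces and $f$ has condition number at most 2, then $G(S^0)=d(S^0)$.
2. If at most one constraint is nonlinear, then $G(S^0)\le 2d(S^0)+1$, whatever the conditioning.
3. Fix any $\kappa>2$. Allow two ball constraints, nonnegativity constraints, and a quadratic $f$ of condition number at most $\kappa$. For $m=8,12,16,\dots$ there are such problems with $d(S^0)=1$ and $2^{m/4-1}<G(S^0)<\infty$. For a given problem of this kind and a given $S^0$, it is PSPACE-hard to decide whether $G(S^0)$ is finite.
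4. With a smooth $f$ in place of the quadratic in item 3, one can have $d(S^0)=1$ and $G(S^0)=2^{m-2}$. This is within a factor of four of the largest possible finite value.

Thus neither the number of balls nor the constant 2 in the lower bounds can be reduced. The lower bounds concern the *shortest* route along alarms. They therefore apply to every rule for choosing among alarms, including randomized rules, rules with memory, and rules that heed several alarms at once.

Section 2 treats the positive results and gives a small example. Section 3 describes the two balls and the smooth construction. Section 4 treats quadratic objectives and discusses earlier work. Formal statements and proofs are collected in the Appendix.

Two terms remain to be defined. A *ball constraint* has the form

$$g_i(x)=a_ix+b_i-\tfrac12\gamma_i|x|^2,\qquad \gamma_i>0,$$

where $|\cdot|$ is the Euclidean norm. For a linear constraint we put $\gamma_i=0$. We say that $f$ has *condition number at most $\kappa$* if, for some $\mu>0$, the function $f+\frac12\mu|x|^2$ is concave and $f+\frac12\kappa\mu|x|^2$ is convex. For a quadratic, this bounds the ratio of the extreme eigenvalues of $-\nabla^2f$.

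## 2. CASES IN WHICH THE SEARCH REMAINS SHORT

### 2.1 Valid Sets and Real Alarms

A regular problem has a unique optimal solution $x^*$ with unique multipliers $u^*$. As in [6], put

$$A=\{i:u_i^*>0\},\qquad B=\{i:g_i(x^*)=0\}.$$

The valid sets are exactly those between $A$ and $B$ (Lemma 1). Hence

$$d(S)=|A-S|+|S-B|,$$

and an alarm is real when its index lies in $A-S$ or $S-B$. The number $G(S^0)$ is the least number of alarms that must be heeded, one at a time, to pass from $S^0$ to a valid set. In particular $G(S^0)\ge d(S^0)$.

### 2.2 Where the Constant Two Comes From

A real alarm is found by comparing two Lagrangians, one formed with $u^S$ and the other with $u^*$. Under linear constraints both are strictly concave. A negative multiplier on a nonlinear constraint may spoil the concavity of the first.

For balls this loss is limited. The Lagrangian formed with $u^S$ differs from $f$ by a quadratic with Hessian $-\Gamma I$, where $\Gamma=\sum_i\gamma_iu_i^S$. Because $x^S$ is the unique maximizer in its trial, $\Gamma>-\kappa\mu$. The concavity moduli of the two Lagrangians add up to at least $2\mu+\Gamma$. This sum is positive when $\kappa\le2$, which is enough to produce a real alarm (Proposition 1).

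A single nonlinear constraint, of any shape, is harmless for a different reason. Once its alarm has been heeded it is silent, and the resulting set is valid or has a real alarm at a linear constraint. Proposition 2 gives the resulting counts of generations.

### 2.3 An Example

In the plane, take

$$f(s,z)=-\tfrac12(s-5)^2-4z^2-z$$

and the two discs

$$g_\alpha=\tfrac12(1-s^2-z^2)+2s,\qquad g_\beta=\tfrac12(1-s^2-z^2)+s.$$

The unconstrained maximizer lies outside both discs. Each singleton trial therefore has a positive multiplier, and its solution has $s>0$. Since $g_\alpha-g_\beta=s$, the set $\{\beta\}$ is valid, while $\{\alpha\}$ has a single alarm, at $\beta$.

The circles meet at $(0,\pm1)$, and the better of these points is $(0,-1)$. There the multiplier equation reads

$$(5,7)+2\,(2,1)-9\,(1,1)=0,$$

so the only alarm of $\{\alpha,\beta\}$ is again at $\beta$. Started from $\{\alpha,\beta\}$, at distance one from the valid set, the search never leaves the pair $\{\alpha\}$, $\{\alpha,\beta\}$.

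Now replace $g_\alpha$ by the linear function $s$. The multipliers at $(0,-1)$ become $2$ and $-7$, and the search is forced along

$$\{\alpha,\beta\}\to\{\alpha\}\to\emptyset\to\{\beta\}.$$

So the bound $2d+1$ is attained for $d=1$.

## 3. TWO BALLS

### 3.1 A Common Frame for the Lower Bounds

Given $\kappa>2$, fix a rational $h>0$ with $2+5h\le\kappa$, and put

$$\tau=2+h,\qquad c=3/h,\qquad\text{so that }\ \tau c=2c+3.$$

The variables are a scalar $s$ and a vector $z=(z_0,z_1,\dots,z_N)$. For a smooth function $\varphi$ with $I\preceq\nabla^2\varphi\preceq\kappa I$, consider

$$
(\mathrm P_\varphi)\qquad
\begin{aligned}
\text{Maximize }\ &-\tfrac12(s-\tau c)^2-\varphi(z)\\
\text{subject to }\ &g_\alpha=\tfrac12(1-s^2-|z|^2)+(c+1)s\ge0,\\
&g_\beta=\tfrac12(1-s^2-|z|^2)+cs\ge0,\\
&z_i\ge0,\qquad i=1,\dots,N.
\end{aligned}
$$

There are $m=N+2$ constraints, and the objective has condition number at most $\kappa$. We call $z_i$ *fixed* if $i\in S$ and *free* otherwise. The coordinate $z_0$ is always free.

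Lemma 2 describes the trials. Every valid set omits $\alpha$. The index $\alpha$ can be deleted only from a set that also contains $\beta$. For such a set the trial minimizes $\varphi$ over the unit sphere of the free coordinates, and $\alpha$ gives an alarm exactly when the minimizer satisfies

$$z\cdot\nabla\varphi(z)<\tau.$$

We shall choose $\varphi$ so that this inequality is reached only at the end of a long sequence of trials.

### 3.2 Prescribing the Order of Trials

Take $\varphi=\frac12\tau|z|^2+\varepsilon\psi(z)$. The first term is constant on the unit sphere, so $\psi$ alone determines the minimizers there. For small $\varepsilon$, any smooth $\psi$ of compact support is admissible.

Proposition 3 places one well of $\psi$ on each coordinate sphere. The wells make the set of fixed coordinates follow a prescribed Hamiltonian path of the $N$-cube, and only the last well releases $\alpha$. The search then takes $2^{m-2}$ generations, one quarter of the number of all subsets of $M$.

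## 4. THE QUADRATIC CASE

The function just described has exponentially many wells. We next obtain exponential behavior from a quadratic with short rational coefficients.

### 4.1 Switch Puzzles

A *puzzle* has $r$ switches, each with two positions. A *literal* $j$ specifies a position of one switch, and $\bar\jmath$ denotes the opposite literal. Let $J$ consist of the $2r$ literals and a goal symbol $*$, and put $q=|J|=2r+1$.

Each $j\in J$ has an integer threshold $\theta_j\ge0$ and integer weights $w_{jl}\ge0$ on literals $l$. A literal puts no weight on its own switch, and we set $w_{j*}=0$. *Condition $j$* holds in a configuration if the weights $w_{jl}$ of the true literals $l$ sum to at least $\theta_j$. A move makes a literal true, provided its condition holds. The puzzle is solved when condition $*$ holds.

We record a configuration by a set $X$ of *lit* literals. Say that $X$ *permits* $j$ if

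$$\bar\jmath\notin X\quad\text{and}\quad\sum_{l\in X}w_{jl}\ge\theta_j,$$

the first requirement being omitted for $j=*$. The search will be able to put out any lit literal and to light any permitted one. Since the weights are nonnegative, losing part of the record gives no shortcut through the puzzle.

### 4.2 Encoding a Puzzle

On a sphere, a nearly diagonal quadratic form is minimized near the free coordinate axis with the smallest diagonal entry. We use this to select one condition of the puzzle for testing.

For each $j\in J$ introduce a *lamp* coordinate $y_j$ and a *selector* coordinate $p_j$. The unconstrained coordinate $z_0$ serves as one more selector, $p_0$. Thus $N=2q$ and $m=4r+4$. A lamp is *lit* when it is free and *out* when it is fixed.

Let $D$ be the diagonal matrix with the following entries.

| Coordinate | Entry |
|---|---|
| $y_*$ | $2$ |
| $p_j$, $j\in J$ | $\delta_j$, running through $2+2h+ih/q$, $0\le i<q$ |
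| $p_0$ | $\delta_0=2+3h$ |
| $y_j$, $j\ne *$ | $\Delta=2+4h$ |

Put $W=1+\sum_{j,l}w_{jl}$. For distinct $j,l\in J$ define

$$(\sigma_{jl},\,a_{jl})=\begin{cases}(-1,\ W)&\text{if } l=\bar\jmath,\\[2pt] (+1,\ w_{jl}+\frac1{4q})&\text{otherwise,}\end{cases}$$

and put $a_{0l}=1$. The signs $\sigma_{jl}$ are symmetric, while the positive numbers $a_{jl}$ need not be. For a small $\varepsilon>0$, let

$$
\begin{aligned}
\varphi(z)={}&\tfrac12z^tDz+\frac\varepsilon2\sum_{j\ne l}\sigma_{jl}\,y_jy_l+\frac{\varepsilon^2}2\sum_{j\ne k}p_jp_k-\varepsilon^2\sum_{j\ne l}(\Delta-\delta_j)\,a_{jl}\,p_jy_l\\
&-\varepsilon^3\sum_{j\in J}(\theta_j-\tfrac12)\,p_jy_j+\varepsilon^4\sum_{i=0}^Nz_i .
\end{aligned}\tag{Q}
$$

The double sums run over ordered pairs. Selector subscripts range over $J\cup\{0\}$ and lamp subscripts over $J$.

Suppose both balls are in the trial set and the goal lamp is out. The free selector $p_j$ with the least $\delta_j$ is called the *leading* selector, and its value is close to $-1$. It gives every other lit lamp $y_l$ a value close to $-\varepsilon^2a_{jl}$. These values act on $y_j$ at order $\varepsilon^3$, where they test whether $j$ is permitted. When the goal lamp is lit, the least free diagonal entry falls below $\tau$, and $\alpha$ is released.

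Lemma 3 verifies these assertions. Proposition 4 applies them to the Chinese rings puzzle and to a PSPACE-complete puzzle of Hearn and Demaine [9].

### 4.3 Relation to Earlier Work

Theil and van de Panne [13] search from the empty set by additions only. Geoffrion [6] allows an arbitrary start. His parametric method [7] uses trial equations with nonlinear constraints, but near a known optimum. His reduction method [8] works with subproblems that retain a subset of the original inequalities.

Results of the same kind as his theorem on real alarms are known for P-matrix complementarity problems [12], for nondegenerate linear programs and sufficient complementarity problems [4], and, as unique sink orientations, for strictly convex minimization over an orthant [5].

The closest work we know on curved constraints is that of Fischer and Gärtner [3], on the smallest ball enclosing given balls. They show that Welzl's algorithm can fail there, and they recover a unique sink orientation when the centers are affinely independent. Their objective is a fixed one. We know of no earlier threshold in the conditioning of the objective, and of no earlier superlinear lower bound on finite values of $G$ for concave programs.

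Exponential lower bounds such as those of Fathi [2] and Morris [11], and the PSPACE-completeness result of Adler, Papadimitriou and Rubinstein [1], concern particular pivoting rules. In the complementarity problems of [2] and [11], a short route along alarms exists and the rule misses it. In our examples there is no short route.

The characterization of a quadratic's minimizer on a sphere used in Lemma 3 is standard in trust-region theory [10]. Recording a bit by two mutually exclusive signals is the familiar dual-rail encoding.

## 5. DISCUSSION

The programs of Section 4 are well-conditioned convex programs. Their trials are also tractable, since each optimizes a quadratic over a subspace or over one sphere in a subspace. The difficulty lies in following the alarms.

Good prior information can be much worse than none. From the empty set, the search takes $|A|$ generations on every regular problem (Proposition 2(c)). In the Chinese rings examples this is $m-1$, whereas a start with one superfluous constraint takes exponentially many.

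Some limits of the results should be stated. We take $x^S$ to be the global maximizer, which is the only solution of the trial equations that can be free of alarms. A method that also inspects other stationary points sees other alarms, and our lower bounds do not cover it. The positive results assume regularity, so they do not extend the treatment of dependent constraints in [6]. Finally, we do not claim that $2d+1$ is sharp for $d>1$, or that the exponent $m/4$ is the best possible for quadratics.

## APPENDIX

**Lemma 1:**

Let (P) be regular. Then it has a unique optimal solution $x^*$, with unique multipliers $u^*\ge0$. The following are equivalent: (i) $S$ is valid; (ii) $x^S=x^*$; (iii) $A\subseteq S\subseteq B$.

*Proof:* The concave function $f$ has the unique unconstrained maximizer $x^\emptyset$, so its upper level sets are compact. The point $x^M$ is feasible. Hence $x^*$ exists, and it is unique by strict concavity.

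By concavity, $x^*$ remains optimal when the constraints outside $B$ are removed. Thus $x^*=x^B$, and the gradients indexed by $B$ are independent at $x^*$. The Kuhn–Tucker theorem now gives a unique $u^*\ge0$.

If (i) holds, then $(x^S,u^S)$ satisfies the Kuhn–Tucker conditions, which gives (ii). If (ii) holds, then $S\subseteq B$, and $u^S=u^*$ by independence. This gives both (i) and (iii). If (iii) holds, then $(x^*,u^*)$ satisfies the Kuhn–Tucker conditions for maximizing $f$ subject to $g_i\ge0$, $i\in S$. All these constraints are binding at $x^*$, so (ii) follows. ∎

**Proposition 1:**

Let (P) be regular and let $S$ be invalid. Then $S$ has a real alarm in each of the following cases.

(a) All constraints are balls or linear, and $f$ has condition number at most 2.

(b) $u_i^S\ge0$ for every nonlinear constraint $i$.

(c) $S\subseteq B$.

*Proof:* By Lemma 1, $x^S\ne x^*$. Put $\mathcal L_S=f+\sum_iu_i^Sg_i$ and $\mathcal L_*=f+\sum_iu_i^*g_i$. These functions are stationary at $x^S$ and $x^*$ respectively, and

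$$
\big[\mathcal L_S(x^*)-\mathcal L_S(x^S)\big]+\big[\mathcal L_*(x^S)-\mathcal L_*(x^*)\big]
=\sum_{i\in S-B}u_i^Sg_i(x^*)+\sum_{i\in A-S}u_i^*g_i(x^S).\tag1
$$

A negative term on the right is a real alarm. It therefore suffices to show that the left side is negative.

The second bracket is negative because $\mathcal L_*$ is strictly concave. In case (b), $\mathcal L_S$ is concave, so the first bracket is at most zero. In case (c), $x^*$ satisfies the equations of $S$, so the first bracket equals $f(x^*)-f(x^S)\le0$.

In case (a), put $\Gamma=\sum_i\gamma_iu_i^S$. The hypothesis on $f$ gives, for all $x$,

$$-\tfrac12(2\mu+\Gamma)\,|x-x^S|^2\ \le\ \mathcal L_S(x)-\mathcal L_S(x^S)\ \le\ -\tfrac12(\mu+\Gamma)\,|x-x^S|^2.\tag2$$

We claim that $2\mu+\Gamma>0$. This is clear if $S$ contains no ball. Otherwise, independence provides a vector $v\ne0$ with $\nabla g_i(x^S)\cdot v=\gamma_i/2$ for all $i\in S$. Then

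$$g_i(x^S+tv)=\tfrac12\gamma_i\,t\,(1-t|v|^2),\qquad i\in S.$$

So $x'=x^S+v/|v|^2$ is a second solution of the equations of $S$. Uniqueness of the maximizer gives

$$\mathcal L_S(x')=f(x')<f(x^S)=\mathcal L_S(x^S),$$

and the claim follows from the left inequality of (2).

The second bracket in (1) is at most $-\frac12\mu|x^S-x^*|^2$. By the right inequality of (2), the left side of (1) is therefore at most $-\frac12(2\mu+\Gamma)|x^S-x^*|^2<0$. ∎

**Proposition 2:**

Let (P) be regular.

(a) If all constraints are balls or linear and $f$ has condition number at most 2, then $G(S^0)=d(S^0)$ for every $S^0$.

(b) If at most one constraint is nonlinear, then $G(S^0)\le2d(S^0)+1$ for every $S^0$.

(c) If $S^0\subseteq B$, then $G(S^0)=d(S^0)$.

*Proof:* Heeding a real alarm lowers $d$ by one, and it preserves the inclusion $S\subseteq B$ when that holds. So (a) and (c) follow from Proposition 1.

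For (b), let all constraints other than $k$ be linear, and let $k\notin L\subseteq M$. We first show that $L$ and $L\cup\{k\}$ cannot both have an alarm at $k$. Suppose they do, and put $y=x^{L\cup\{k\}}$ and $v=x^L-y$. Since $g_k(x^L)<0=g_k(y)$, the two points differ, and $f(x^L)>f(y)$. The gradients indexed by $L$ are orthogonal to $v$, so

$$0<\nabla f(y)\cdot v=-u_k^{L\cup\{k\}}\,\nabla g_k(y)\cdot v.$$

The multiplier is negative, so $\nabla g_k(y)\cdot v>0$. Thus $g_k(y+tv)$ is positive for small $t>0$ and negative at $t=1$. It vanishes at some $0<t<1$. That point satisfies the equations of $L\cup\{k\}$, and by concavity it has a larger value of $f$ than $y$ does. This is a contradiction.

Now heed the alarm at $k$ whenever there is one. An invalid set with no alarm at $k$ has, by Proposition 1(b), a real alarm at another index; heed that. There are at most $d(S^0)$ steps of the second kind, and no two steps of the first kind are consecutive. ∎

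**Lemma 2:**

In $(\mathrm P_\varphi)$, let $L=S-\{\alpha,\beta\}$ and $V_L=\{z:z_i=0,\ i\in L\}$.

(a) Let $S$ contain exactly one of $\alpha,\beta$. The trial has a unique maximizer, and the multiplier $u$ of the ball is positive. The vector $z$ minimizes $\varphi(z)+\frac12u|z|^2$ on $V_L$, and $u_i^S=\partial_i\varphi(z)$ for $i\in L$. At the maximizer, $g_\beta<0$ if $\alpha\in S$, and $g_\alpha>0$ if $\beta\in S$.

(b) Let $S$ contain both. The maximizers are the points $(0,z)$ with $z$ minimizing $\varphi$ on the unit sphere of $V_L$. With $\lambda=z\cdot\nabla\varphi(z)$, the multipliers are

$$u_\alpha^S=c(\lambda-\tau),\qquad u_\beta^S=-\lambda-u_\alpha^S,\qquad u_i^S=\partial_i\varphi(z)\quad(i\in L).$$

(c) If the minimizer in (b) is unique for every $L$, then $(\mathrm P_\varphi)$ is regular.

*Proof:* (a) Let $c'\in\{c,c+1\}$ be the $s$-coordinate of the center of the ball in $S$. Maximize the objective over that solid ball, subject to $z\in V_L$. The origin is interior to the ball, so the unique solution has a multiplier $u\ge0$. Stationarity in $s$ gives

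$$s=\frac{\tau c+uc'}{1+u}>c'>0.$$

If $u=0$, then $s=2c+3$ and $g_\beta<g_\alpha\le\frac12(1-s)<0$, which is impossible. Hence $u>0$. The solution thus lies on the sphere and is the unique maximizer of the trial. Stationarity in $z$ gives the assertions about $z$ and $u_i^S$. The last assertion follows from $g_\alpha-g_\beta=s$.

(b) The two ball equations are equivalent to $s=0$ and $|z|=1$. Stationarity reads

$$\tau c+(c+1)u_\alpha+cu_\beta=0,\qquad \nabla\varphi(z)+(u_\alpha+u_\beta)z=\sum_{i\in L}u_ie_i,$$

where $e_i$ denotes a coordinate vector. The inner product of the second equation with $z$ gives $u_\alpha+u_\beta=-\lambda$, and the formulas follow.

(c) Trials with neither ball maximize a strongly concave function on a coordinate subspace. In (a), the gradient of the ball has the nonzero $s$-component $c'-s$. In (b), the gradients are $(c+1,-z)$, $(c,-z)$ and $(0,e_i)$ for $i\in L$, and $z$ is a unit vector orthogonal to these $e_i$. So the gradients are independent in every case. ∎

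**Proposition 3:**

For every $\kappa>2$ and $m\ge3$ there are a regular problem and a set $S^0$ with the following properties. The constraints are two balls and $m-2$ nonnegativity constraints. The objective is infinitely differentiable and has condition number at most $\kappa$. Moreover $d(S^0)=1$ and $G(S^0)=2^{m-2}$. Heeding several alarms at a time does not reduce the number of steps.

*Proof:* Let $N=m-2$ and $T=2^N$. List the subsets of $\{1,\dots,N\}$ in a Gray code order $L_1,\dots,L_T$, so that $L_t$ and $L_{t+1}$ differ in a single index $i_t$. No index $i_T$ is defined.

Choose a unit vector $z^t$ whose zero coordinates are exactly those in $L_t$. Its other coordinates are to be positive, except that coordinate $i_t$ is negative if it is not in $L_t$. Put

$$v^t=\eta_tz^t+\sum_{i\in L_t}\pm e_i,$$

with a minus sign only for $i=i_t$. Here $\eta_t=1$ for $t<T$ and $\eta_T=-1$.

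Choose disjoint closed balls $U_t$ about the points $z^t$. Take them so small that the nonzero coordinates of $z^t$ do not vanish on $U_t$, and that $|v^t\cdot(z-z^t)|\le\frac12$ on $U_t$. Let $\chi_t$ be a smooth function with values in $[0,1]$, supported in $U_t$ and equal to 1 near $z^t$. With $k_t=N+1-|L_t|\ge1$, define

$$\psi(z)=\sum_{t=1}^T\chi_t(z)\Big[-k_t+v^t\cdot(z-z^t)+|z-z^t|^2\Big].$$

We claim that $z^t$ is the unique minimizer of $\psi$ on the unit sphere of $V_{L_t}$. On that sphere the $t$-th bracket equals

$$-k_t+(1-\eta_t/2)\,|z-z^t|^2,$$

which exceeds $-k_t$ except at $z^t$. Another ball $U_{t'}$ meets $V_{L_t}$ only if $L_{t'}$ properly contains $L_t$. In that case its bracket is at least $-k_t+\frac12$ on $U_{t'}$. Multiplication by a number in $[0,1]$ preserves the property of exceeding $-k_t$, and $\psi=0$ outside the balls. This proves the claim.

Let $\varphi=\frac12\tau|z|^2+\varepsilon\psi$. For small $\varepsilon>0$ we have $I\preceq\nabla^2\varphi\preceq\kappa I$, and $(\mathrm P_\varphi)$ is regular by Lemma 2(c).

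Since $\psi$ vanishes near the origin, a trial with exactly one ball has $z=0$ and zero multipliers on the fixed coordinates. Thus every set $L\cup\{\beta\}$ is valid, with $A=\{\beta\}$ and $B=M-\{\alpha\}$. The only alarm of $L\cup\{\alpha\}$ is at $\beta$.

At $L_t\cup\{\alpha,\beta\}$ we have $\nabla\varphi(z^t)=\tau z^t+\varepsilon v^t$, and hence $\lambda=\tau+\varepsilon\eta_t$. Apart from $\beta$, the only alarm is at $i_t$ if $t<T$, and at $\alpha$ if $t=T$.

Start from $S^0=L_1\cup\{\alpha,\beta\}$, for which $d(S^0)=1$. While $\alpha$ is present, each step raises $t$ by at most one, and $\alpha$ cannot be deleted before $t=T$. So $T$ steps are necessary. Heeding $i_1,\dots,i_{T-1},\alpha$ in turn shows that they suffice. ∎

*Remark:* A shortest route repeats no set, so every finite value of $G$ is less than $2^m$.

**Lemma 3:**

Let $\varphi$ be given by (Q), and put $K=q+W+\max_j\theta_j$. One can take $1/\varepsilon$ to be an integer-valued polynomial in $K$, depending only on $h$, so that $I\preceq\nabla^2\varphi\preceq\kappa I$, the problem $(\mathrm P_\varphi)$ is regular, and the following hold.

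(a) If $S$ contains exactly one ball, every free coordinate of $z$ is negative and every fixed coordinate has a positive multiplier.

(b) If $S$ contains both balls and $y_*$ is lit, then $\alpha$ gives an alarm.

(c) Let $S$ contain both balls and let $y_*$ be out. Let $p_j$ be the leading selector and $X$ the set of lit literals. Then:

- $\alpha$ gives no alarm;
- every fixed selector gives an alarm, and so does $p_j$ if $j\ne0$;
- a lamp $y_l$ with $l\ne j$ gives an alarm if and only if it is lit;
- if $j\ne0$ and $y_j$ is out, it gives an alarm if and only if $X$ permits $j$.

*Proof:* Every constant implied by $O(\cdot)$ below is bounded by a fixed polynomial in $K$. The quantities that must dominate error terms have coefficients bounded below by the reciprocal of such a polynomial. This justifies the stated choice of $\varepsilon$.

The Hessian $H$ of $\varphi$ has diagonal $D$, and $H=D+O(\varepsilon)$. The entries of $D$ lie in $[2,\,2+4h]$, so $I\preceq H\preceq\kappa I$. Write

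$$\pi_i=\partial_i\varphi(z)-D_{ii}z_i.$$

By Lemma 2, $\pi_i$ is the multiplier of $z_i$ whenever $z_i$ is fixed. Let $F$ be the set of free coordinates, $H_F$ the corresponding principal submatrix, and $\mathbf 1$ the vector of ones.

*One ball.* Here $(H_F+uI)z_F=-\varepsilon^4\mathbf 1$ with $u>0$. Hence $z=O(\varepsilon^4)$, and $\pi_i=\varepsilon^4+O(\varepsilon^5)>0$ for all $i$. A free coordinate equals $-\pi_i/(D_{ii}+u)$. This proves (a).

*Both balls: the minimizer.* Since $p_0$ is free, the least entry of $D$ on $F$ occurs at a single coordinate $b$. All other entries on $F$ exceed it by at least $h/q$. Therefore the least eigenvalue $\nu$ of $H_F$ equals $D_{bb}+O(\varepsilon)$ and is separated from the others by at least $h/(2q)$. It has a unit eigenvector $\xi=e_b+O(\varepsilon)$. In particular $\xi\cdot\mathbf 1>0$.

As $\lambda$ increases from $-\infty$ to $\nu$, the norm of

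$$z_F=-\varepsilon^4(H_F-\lambda I)^{-1}\mathbf 1$$

increases from $0$ to $\infty$. Choose $\lambda<\nu$ so that the norm is 1. This $z$ is the unique minimizer of the strictly convex function $\varphi-\frac12\lambda|z|^2$ on $V_L$. It is therefore the unique minimizer of $\varphi$ on the unit sphere of $V_L$, and $\lambda=z\cdot\nabla\varphi(z)$. Regularity follows from Lemma 2(c).

The component of $z$ orthogonal to $\xi$ is $O(\varepsilon^4)$. Its component along $\xi$ is $-\varepsilon^4(\xi\cdot\mathbf 1)/(\nu-\lambda)$, which is negative. Since $|z|=1$, it follows that $z=-\xi+O(\varepsilon^4)$ and $\nu-\lambda=O(\varepsilon^4)$. Thus

$$z=-e_b+O(\varepsilon),\qquad \lambda=D_{bb}+O(\varepsilon).$$

If $y_*$ is lit, then $D_{bb}=2=\tau-h$, so $u_\alpha^S<0$. This proves (b). If $y_*$ is out, then $b$ is the coordinate $p_j$, and $D_{bb}=\delta_j\ge\tau+h$. So $u_\alpha^S>0$.

*Both balls, $y_*$ out: the other alarms.* Let $F'=F-\{b\}$. The off-diagonal entries in column $b$ of $H$ are $O(\varepsilon^2)$, so stationarity gives

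$$(H_{F'}-\lambda I)\,z_{F'}=O(\varepsilon^2).$$

Since $H_{F'}-\lambda I\succeq\frac h{2q}I$, every coordinate other than $p_j$ is $O(\varepsilon^2)$. Consequently $p_j=-1+O(\varepsilon^4)$.

For $i\in F'$ we have $z_i=-\pi_i/(D_{ii}-\lambda)$, with a positive denominator. So a constrained coordinate other than $p_j$ gives an alarm exactly when it is fixed with $\pi_i<0$ or free with $\pi_i>0$. Differentiating (Q),

$$\pi_{p_k}=-\varepsilon^2+O(\varepsilon^4)\quad(k\ne j),\qquad
\pi_{y_l}=\varepsilon^2(\Delta-\delta_j)\,a_{jl}+O(\varepsilon^3)\quad(l\ne j).$$

Together with $p_j<0$, this proves the second and third assertions of (c). It also gives $y_l=-\varepsilon^2a_{jl}+O(\varepsilon^3)$ for $l\in X-\{j\}$.

Finally let $j\ne0$ and $j\notin X$. The selectors other than $p_j$ contribute $O(\varepsilon^4)$ to $\pi_{y_j}$. Hence

$$\pi_{y_j}=\varepsilon^3R+O(\varepsilon^4),\qquad R=\theta_j-\tfrac12-\sum_{l\in X}\sigma_{jl}a_{jl}.$$

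There are three cases.

- If $X$ permits $j$, then $R\le-\frac12$.
- If $\bar\jmath\notin X$ but $\sum_{l\in X}w_{jl}\le\theta_j-1$, then $R\ge\frac12-\frac14=\frac14$.
- If $\bar\jmath\in X$, then $R\ge-\frac12+W-(W-1)-\frac14=\frac14$.

This proves the last assertion. ∎

**Proposition 4:**

Fix $\kappa>2$. Consider regular problems with rational data, two ball constraints, $m-2$ nonnegativity constraints, and a quadratic objective of condition number at most $\kappa$.

(a) For every $m=4r+4$ with $r\ge1$ there is such a problem, with coefficients of $O(\log m)$ bits each, for which

$$d(M)=1\qquad\text{and}\qquad 2^{m/4-1}<G(M)<\infty.$$

The lower bound also holds when several alarms may be heeded at a time.

(b) Given such a problem and a set $S^0$, it is PSPACE-hard to decide whether $G(S^0)$ is finite.

*Proof:* Take a puzzle with initial configuration $\omega^0$, and form $(\mathrm P_\varphi)$ from (Q). By Lemmas 2(a) and 3(a), the set $M-\{\alpha\}$ is valid, all its multipliers are positive, and $g_\alpha>0$ at its solution. So $A=B=M-\{\alpha\}$, and this is the only valid set.

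Let $S^0$ contain both balls, with $y_*$ out, and suppose every lit literal is true in $\omega^0$.

*From the search to the puzzle.* Consider a sequence of trials from $S^0$ to the valid set, each step heeding one or more alarms. By Lemmas 2(a) and 3(c), $\alpha$ cannot be deleted until $y_*$ has been lit. Until then, Lemma 3(a) and (c) show that a step lights at most one lamp, and only one permitted by the current set $X$.

We maintain a configuration $\omega$, initially $\omega^0$, in which every lit literal is true. Putting lamps out requires no change in $\omega$. When a literal $j$ is lit, condition $j$ holds in $\omega$, because the weights are nonnegative. Make $j$ true in $\omega$. This is a legal move or no change at all, and it falsifies no lit literal because $\bar\jmath\notin X$. When $y_*$ is first lit, condition $*$ holds in $\omega$.

Hence the puzzle is solvable. Moreover, the sequence has at least two more steps than a shortest solution of the puzzle, namely one to light $y_*$ and a later one to delete $\alpha$.

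*From the puzzle to the search.* Keep both balls in the trial set and apply Lemma 3(c). Fix the leading selector repeatedly until only $p_0$ is free. Any lit lamp can now be put out. Any selector $p_j$ can be freed, and it then leads, so $y_j$ can be lit if it is permitted.

A legal move making $j$ true can therefore be imitated whenever the true literals on which its condition depends are lit: put out $\bar\jmath$ and light $j$. In the same way $y_*$ can be lit once it is permitted. Then $\alpha$ can be deleted by Lemma 3(b). By Lemma 3(a), the remaining free constrained coordinates can be fixed one by one, which reaches the valid set.

*Proof of (a).* Use the Chinese rings. The switches $1,\dots,r$ start in position 0. Switch 1 may always be moved. Switch $k>1$ may be moved when switch $k-1$ is in position 1 and all earlier switches are in position 0. This is a condition with $k-1$ unit weights and threshold $k-1$.

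Let $C_k$ be the configuration of the first $k$ switches in which only switch $k$ is in position 1. The goal is $C_r$. Moves are reversible, and those of the first $k$ switches do not depend on the later ones.

To reach $C_k$ from zero, the first $k-1$ switches must pass from zero to $C_{k-1}$ before the first move of switch $k$. They must pass from $C_{k-1}$ back to zero after its last move. These two passages and one move of switch $k$ also suffice. So the least number of moves satisfies $t_1=1$ and $t_k=2t_{k-1}+1$, whence $t_r=2^r-1$.

Take $S^0=M$, so that $X=\emptyset$ and $d(S^0)=1$. The first part of the proof shows that at least $2^r+1>2^{m/4-1}$ steps are needed.

For finiteness, we show by induction that the search can arrive at a state whose lit literals are exactly the $k$ literals of $C_k$. For $k=1$ this is immediate. Given the literals of $C_{k-1}$, light position 1 of switch $k$. Then imitate the moves that return the first $k-1$ switches to zero. For $k=r$ the goal lamp is permitted, and the valid set can be reached. Since $K=O(r^2)$, the coefficients have $O(\log m)$ bits.

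*Proof of (b).* Hearn and Demaine [9] prove that the following problem is PSPACE-complete. One is given a graph with edge weights 1 and 2, an orientation in which every vertex has incoming weight at least 2, and a specified edge. The question is whether that edge can be reversed by a sequence of single-edge reversals, each of which preserves the requirement at every vertex.

Make each edge a switch. The condition for directing an edge away from a vertex $v$ is that the other edges supply $v$ with incoming weight at least 2. The goal condition puts weight 1 and threshold 1 on the reversed position of the specified edge. This is a puzzle in our sense, and $K$ is polynomial in the size of the graph.

Let $S^0$ consist of all indices except the lamps of the initially true literals. By the two directions proved above, $G(S^0)$ is finite if and only if the edge can be reversed. The data of $(\mathrm P_\varphi)$ are computable in polynomial time. ∎
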